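\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\HS}{\operatorname{HS}}
\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\NS}{\operatorname{NS}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newtheorem{notation}{Notation}

\title{Nullstellensatz degree of Mal'tsev and few subpowers CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nullstellensatz refutation certifies by a single polynomial identity that an instance of a constraint satisfaction problem (CSP) has no solution. We determine, over every field, the degree that such refutations require for every finite template with few subpowers. This class contains all Mal'tsev, near-unanimity and generalized majority-minority templates.

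The worst-case degree on $n$ variables is $O(1)$, $\Theta(\log n)$ or $\Theta(n)$. Which case holds is decided by the algebra of idempotent polymorphisms of the core. The degree is linear if this algebra has an affine section whose order is divisible by a prime other than the characteristic of the field. Otherwise the degree is constant if the algebra has Hagemann--Mitschke terms, and logarithmic if it does not.

In particular, a fixed Mal'tsev CSP whose affine sections all have $p$-power order is decided by one linear system over $\F_p$. Its unsatisfiable instances have polynomial-size refutations in bounded-depth Frege with counting axioms modulo $p$. The upper bounds come from an effective Nullstellensatz for intersections of subpowers of arbitrary arity.
\end{abstract}

\section{Introduction}

For a finite relational structure $\mathcal A$, called the template, $\CSP(\mathcal A)$ is the problem of deciding whether an input structure has a homomorphism to $\mathcal A$. Every such problem is in P or NP-complete \cite{Bul,Zhuk}. One of the two classical families of tractable cases generalizes Gaussian elimination. It begins with the Mal'tsev templates \cite{BD} and extends to the templates with \emph{few subpowers}, whose solution sets have generating sets of polynomial size \cite{BIMMVW,IMMVW}.

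An unsatisfiable instance is an unsatisfiable set of clauses, so one can ask how hard it is to refute. Atserias and Ochremiak \cite{AO} brought the algebraic approach to this question. Gaysin \cite{Gay} proved the soundness of the Mal'tsev and generalized majority-minority algorithms in the theory $V^1$, and so obtained polynomial-size extended Frege refutations. That paper expects the theory to be needed, at least for these algorithms, and asks about the proof complexity of few subpowers.

For linear equations there is a much simpler witness than a run of an algorithm: a linear combination of the equations that reads $0=1$. The proof system that expresses witnesses of this kind is Nullstellensatz \cite{BIKPP}. It is natural to ask which generalizations of linear equations inherit them.

Several cases are known. A chain of implications needs logarithmic degree \cite{BP}, and linear equations need linear degree over a field of the wrong characteristic \cite{BGIP}. Near-unanimity templates are solved by linear Datalog \cite{BKW}, which gives logarithmic degree (Lemma~\ref{nu}). Barto, Hadek and Zhuk \cite{BHZ} study the $\mathbb Z_p$ hierarchy of relaxations, which is dual to Nullstellensatz. They show that a fixed level solves the CSP of the dihedral group of order eight and linear equations modulo $p^2$. Lichter and Pago \cite{LP} found a Mal'tsev CSP on which several affine hierarchies fail. Recent preprints show that cohomological consistency solves every tractable finite CSP \cite{Univ} and give a dichotomy for ideal membership \cite{IMP}. Statements of this generality cannot bound Nullstellensatz degree, because they cover Horn-SAT, which needs degree $\Omega(n/\log n)$ \cite{BCIP}.

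In this paper we classify all finite templates with few subpowers, over all fields. Let $\A$ be the algebra of idempotent polymorphisms of the core. Say that $\A$ \emph{matches} a field if every prime dividing the order of an affine section of $\A$ equals the characteristic of the field. Our main result, Theorem~\ref{main}, states that the worst-case degree on $n$ variables is
\begin{itemize}
\item $O(1)$ if $\A$ matches the field and has Hagemann--Mitschke terms;
\item $\Theta(\log n)$ if $\A$ matches the field and has no such terms;
\item $\Theta(n)$ if $\A$ does not match the field.
\end{itemize}
A Mal'tsev term is the shortest possible sequence of Hagemann--Mitschke terms. So for Mal'tsev templates, characteristic is the only obstacle to constant degree. In the first case the extended Frege bound improves to bounded-depth Frege with counting axioms. Templates whose affine sections involve two different primes fall under the third case over every field.

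The lower bounds follow from known ones by standard reductions, and the new part is the upper bound. We prove it for all consequences of bounded degree and for constraints of any arity (Theorem~\ref{upper}). The induction needs this stronger form.

Section~\ref{prelim} gives the background and outlines the argument. Section~\ref{poly} proves three lemmas about polynomial operations. Section~\ref{elim} proves the upper bound. Section~\ref{lower} adds the lower bounds and derives the classification.

\section{Preliminaries}\label{prelim}

\subsection{Mal'tsev algebras and algebras with few subpowers}

All algebras are finite. A \emph{section} of $\A$ is a quotient of a subalgebra, and $\HS(\A)$ is the class of sections. A \emph{polynomial operation} is a term operation with some arguments fixed. For $R\le\prod_v\D_v$, we write $\pr_LR$ for the projection to $L$ and $\eta_v$ for the kernel of $R\to D_v$. We always regard a polynomial operation of $R$ as given by a term and parameters. It then acts coordinatewise on the whole product and preserves every subuniverse containing $R$.

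\begin{df}[Edge term]
A \emph{$\kappa$-edge term} is a $(\kappa+1)$-ary term that returns $x$ on $(y,y,x,\dots,x)$, on $(y,x,y,x,\dots,x)$, and on each tuple $(x,\dots,x,y,x,\dots,x)$ with $y$ in position at least four.
\end{df}

\begin{thm}[\cite{BIMMVW}]\label{edge}
A finite algebra has few subpowers if and only if it has an edge term. A variety with a $\kappa$-edge term is congruence modular. If it is congruence distributive and $\kappa\ge3$, then it has a $\kappa$-ary near-unanimity term.
\end{thm}

By adding dummy variables we assume $\kappa\ge3$. Mal'tsev, near-unanimity and generalized majority-minority algebras all have few subpowers.

\begin{df}[Hagemann--Mitschke terms]
These are ternary terms $m_1,\dots,m_h$ satisfying
\[
x=m_1(x,y,y),\qquad m_i(x,x,y)=m_{i+1}(x,y,y),\qquad m_h(x,x,y)=y .
\]
\end{df}

\begin{df}[Matching field]
An algebra is \emph{affine} if it carries an abelian group structure for which $x-y+z$ is a term operation and all operations are affine maps. An idempotent algebra \emph{matches} a field $F$ if every prime dividing the order of one of its affine sections equals the characteristic of $F$. In characteristic zero this says that all affine sections have one element.
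\end{df}

\subsection{Commutators and minimal sets}

We use the following facts about algebras in a congruence modular variety \cite[Chapters 4, 5, 8, 9]{FM}. A \emph{prime quotient} is a covering pair of congruences $\gamma\prec\delta$. It is \emph{abelian} if $[\delta,\delta]\le\gamma$. Its \emph{centralizer} is the largest $\nu$ with $[\nu,\delta]\le\gamma$. An algebra is \emph{neutral} if it has no abelian prime quotient.

\begin{enumerate}
\item[(C1)] The commutator is symmetric, distributes over joins and lies below the meet. Perspective prime quotients have the same centralizer. Finite subdirect products of neutral algebras are neutral, and a neutral algebra has a distributive congruence lattice.
\item[(C2)] There is a \emph{difference term} $d$. It satisfies $d(x,x,y)=y$, and $d(a,b,b)\mathrel{[\theta,\theta]}a$ whenever $a\mathrel\theta b$.
\item[(C3)] Let $0\prec\mu$ be abelian with centralizer $\nu$. There are a prime $\ell$, an $\F_\ell$-vector space $G_\xi$ for each $\nu$-class $\xi$, and a map $a\mapsto a^\flat$ taking each $\mu$-class in $\xi$ bijectively onto $G_\xi$, such that every term $t$ satisfies
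\begin{equation}\label{linear}
t(a_1,\dots,a_r)^\flat=t_1(a_1^\flat)+\dots+t_r(a_r^\flat)+t_0 .
\end{equation}
The linear maps $t_1,\dots,t_r$ depend only on $t$ and the $\nu$-classes of the $a_i$. The vector $t_0$ depends only on $t$ and their $\mu$-classes. If $a\mathrel\mu b\mathrel\nu c$, then $d(a,b,c)^\flat=a^\flat-b^\flat+c^\flat$.
\end{enumerate}

A unary polynomial operation $f$ of $\T$ \emph{collapses} $\gamma\prec\delta$ if $f(\delta)\subseteq\gamma$. A \emph{minimal set} for $\gamma\prec\delta$ is an inclusion-minimal image $U=f(T)$ of an $f$ that does not collapse it. A \emph{retraction} is a unary polynomial operation $e$ with $e\circ e=e$. The induced algebra $\T|_U$ has as its operations the polynomial operations that preserve $U$. For $\T$ in a congruence modular variety the following hold \cite[Chapters 2 and 4, Theorems 8.5 and 13.9]{HM}.

\begin{enumerate}
\item[(M1)] If $U$ is the image of a retraction, then restriction is a lattice homomorphism from the congruences of $\T$ onto those of $\T|_U$.
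\item[(M2)] A minimal set $U$ for $\gamma\prec\delta$ is the image of a retraction. For each $u\in U$ there is $u'\in U$ with $(u,u')\in\delta\setminus\gamma$.
\item[(M3)] If the quotient is nonabelian, then $|U|=2$ and $\T|_U$ has a semilattice operation.
\item[(M4)] Suppose the quotient is abelian, and let $\ell$ be the prime given by (C3) for $\T/\gamma$. Then $\T|_U$ has a Mal'tsev operation. Moreover, $U$ can be identified with a product of $\F_\ell$-vector spaces so that all operations of $\T|_U$ are triangular: the $i$th component of the value is a linear function of the $i$th components of the arguments, plus a function of their earlier components.
\end{enumerate}

A triangular operation cannot act as a semilattice on two elements, as one sees in the first component where they differ. So (M3) and (M4) imply:
\begin{enumerate}
\item[(M5)] A retraction onto a minimal set of an abelian prime quotient collapses every nonabelian prime quotient.
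\end{enumerate}

\subsection{Constraint satisfaction problems and Nullstellensatz}

Templates have finitely many relations. An instance with variable set $V$ is encoded with atoms $z_{v,a}$, for $v\in V$ and $a\in A$. The clauses say that each variable has exactly one value and that no constraint receives a forbidden tuple. Write each clause as a polynomial $h_i$ that vanishes exactly when the clause holds, and include the polynomials $z_{v,a}^2-z_{v,a}$. A \emph{Nullstellensatz refutation} over $F$ is an identity $\sum_i g_ih_i=1$, and its degree is $\max_i\deg(g_ih_i)$. Let $\NS_F(\mathcal A,n)$ be the least degree that suffices for all unsatisfiable instances with at most $n$ variables.

It is convenient to work with functions. Let $P=\prod_{v\in V}D_v$ be a product of finite sets, and write $[\,\cdot\,]$ for indicator functions.

\begin{df}[Degree]
A function $P\to F$ has \emph{degree at most $k$} if it is a sum of functions that each depend on at most $k$ variables. For $R\subseteq P$, let $I_k(R)$ be the space of such functions that vanish on $R$. A map from $P$ to a product of finite sets has degree at most $k$ if the indicator of each value of each output coordinate does.
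\end{df}

Degrees multiply under composition. If a base value is chosen in each $D_v$, the products of at most $k$ indicators $[x_v=a]$, with distinct variables and non-base values, form a basis of the functions of degree at most $k$. We call them \emph{monomials}.

We identify a constraint with the set of assignments that satisfy it. A \emph{certificate of degree $k$} is an identity
\[
1=\sum_C f_C,\qquad f_C\in I_k(C),
\]
where $C$ ranges over the constraints. For a fixed template, certificate degree and refutation degree differ by $O(1)$. Evaluating a refutation on assignments gives a certificate. Conversely, $f_C=f_C\cdot[x\notin C]$ is a combination of the clauses of $C$, and the remaining axioms reduce any polynomial to monomials with an additive loss in degree.

Certificates pull back along homomorphisms of templates. We may therefore replace a template by its core, which inherits an edge polymorphism.

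\subsection{The idea of the upper bound}

The Mal'tsev algorithm \cite{BD} adds constraints one at a time. Following it would raise the degree at every step. We instead remove one isomorphism type $\D$ of domain at a time, at all variables together, so the number of steps depends only on $\A$.

The main case is that $\D$ has a least nonzero congruence $\mu$. If $\mu$ is abelian, the positions of the values inside their $\mu$-classes satisfy a linear system. Its solvability conditions are new constraints over smaller algebras. They have unbounded arity but are given by equations of bounded degree. If $\mu$ is nonabelian, these positions behave as in a near-unanimity instance, and eliminating them creates only constraints of bounded arity.

Several ingredients have earlier sources. Retracting an instance by polynomial operations is an idea of Mar\'oti, and grouping coordinates by centralizers is used by Bulatov; see \cite{Bul} for both, and also \cite{KS}. The interpolation in Lemmas~\ref{avg} and~\ref{glue} follows Baker and Pixley \cite{BaP}. Lemma~\ref{deg} combines Sims' sifting with the degree bound for programs over $p$-groups \cite{BST}.

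\subsection{Auxiliary notation for derivations}

Until the end of Section~\ref{elim} we fix a field $F$ of characteristic $p\ge0$ and an idempotent algebra $\A$ of size $q$ that has a $\kappa$-edge term and matches $F$. Put $\lambda(n)=1$ if $\A$ has Hagemann--Mitschke terms, and $\lambda(n)=\log(n+2)$ otherwise.

A \emph{system} consists of a product $P=\prod_{v\in V}\D_v$ of $n$ sections of $\A$ and a nonempty family $\Rs$ of subuniverses of $P$. Its \emph{solution set} is $S=\bigcap\Rs$.

\begin{notation}
\emph{Bounded} means bounded in terms of $\A$ and the degree $k$ under discussion, independently of the system. A function $f$ is \emph{derivable} from $\Rs$ if
\begin{equation}\label{der}
f=\sum_i g_if_i,\qquad f_i\in I_K(R_i),\quad R_i\in\Rs,\quad \deg g_i\le K\lambda(n),
\end{equation}
with $K$ bounded. A set $Q\subseteq P$ is \emph{derivable} if, for each $k$, all functions in $I_k(Q)$ are derivable. Every claim of derivability below is thus a claim that $K$ has a uniform bound.
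\end{notation}

We use three rules.
\begin{enumerate}
\item[(D1)] Supersets of derivable sets are derivable, and so are sums of derivable functions. Any number of derivable sets may be added to $\Rs$ at once, and this may be repeated a bounded number of times. Indeed, when one expression \eqref{der} is substituted into another, the degrees of the multipliers add.
\item[(D2)] Let $Q$ be derivable. Let $e_1,\dots,e_m$ be boundedly many derivable functions of bounded degree, with values in $\{0,1\}$ or, if $p>0$, in $\F_p$. Then $Q\cap\{e_1=\dots=e_m=0\}$ is derivable. To see this, pass to $e_i^{p-1}$ if necessary and put $\phi=\prod_i(1-e_i)$. If $f$ vanishes on the intersection, write $f=f\phi+f(1-\phi)$. The first summand vanishes on $Q$, and the second is a combination of the $e_i$.
\item[(D3)] Let $L$ be a bounded set of variables. If $f$ is derivable from $\Rs$ and the constraints $x_v=a_v$ for $v\in L$, then $[x_L=a]f$ is derivable from $\Rs$. Multiplying \eqref{der} by $[x_L=a]$ removes the terms of the added constraints.
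\end{enumerate}

\section{Polynomial operations of algebras with few subpowers}\label{poly}

\subsection{A near-unanimity operation with a parameter}

Call a polynomial operation $g(x;y_1,\dots,y_r)$ \emph{admissible} if, for all fixed $y_1,\dots,y_r$, it collapses every nonabelian prime quotient as a function of $x$. Substituting admissible operations with the same $x$ for the $y_i$ gives an admissible operation.

\begin{lem}[Parametrized near-unanimity]\label{param}
Every algebra $\T$ with a $\kappa$-edge term has an admissible polynomial operation $w(x;y_1,\dots,y_\kappa)$ such that, with $b(x,y)=w(x;y,\dots,y)$ and for every position of $z$,
\begin{equation}\label{wid}
b(x,x)=x,\qquad w(x;y,\dots,y,z,y,\dots,y)=b(x,y),\qquad b(x,w(x;\bar y))=w(x;\bar y).
\end{equation}
\end{lem}

\begin{proof}
Consider the admissible binary operations with $b(x,x)=x$. The second projection is one of them. Choose $b$ with $\sum_x|b(x,T)|$ minimal. After iterating in the second variable, each $b(x,\cdot)$ is a retraction. Let $U_x$ be its image.

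We claim that each $b(x,\cdot)$ collapses every abelian prime quotient. Suppose $b(a,\cdot)$ does not collapse the abelian quotient $\gamma\prec\delta$. Then $U_a$ contains a minimal set $e(T)$, with $e$ a retraction. Put
\[
b'(x,y)=b\bigl(x,\,d(e(x),\,e(b(x,y)),\,b(x,y))\bigr).
\]
This operation is admissible by (M5). It satisfies $b'(x,x)=x$ and $b'(x,T)=b'(x,U_x)\subseteq U_x$. Let $u=e(a)$, and take $u'\in e(T)$ with $(u,u')\in\delta\setminus\gamma$ by (M2). Then $b'(a,u)=u$. By (C2), $b'(a,u')=b(a,d(u,u',u'))$ is $\gamma$-related to $u$. So no power of $b'(a,\cdot)$ is the identity on $U_a$. Hence $b'(a,U_a)\subsetneq U_a$, which contradicts minimality.

Equip each $U_x$ with the operations $b(x,t(\bar y))$, indexed by all polynomial operations $t$ of $\T$, constants included. This presents the algebras $\T|_{U_x}$ in a common signature, with a common $\kappa$-edge term.

Each of these algebras is neutral. By (M1), any of its prime quotients is the restriction of a prime quotient of $\T$ that $b(x,\cdot)$ does not collapse. That quotient is nonabelian by the claim. So $U_x$ contains a minimal set as in (M3), and the restriction is nonabelian as well.

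Every element of $U_x$ is a constant. Therefore the free algebra on three generators in the variety generated by the $U_x$ is a finite subdirect product of them. Its congruence lattice is distributive by (C1), so the variety is congruence distributive by J\'onsson's theorem. Theorem~\ref{edge} gives a $\kappa$-ary near-unanimity term. Written out in $\T$, this term is an admissible operation $w_0(x;\bar y)$. Take $w(x;\bar y)=w_0(x;b(x,y_1),\dots,b(x,y_\kappa))$.
\end{proof}

\subsection{Averaging over a nonabelian quotient}

The next lemma supplies a substitute for conditional expectation. It has integer coefficients, so it is available in every characteristic. Write $\langle s\rangle$ for the basis vector of $s/\alpha$ in the free abelian group on $T/\alpha$.

\begin{lem}[Averaging]\label{avg}
Let $\T$ have a $\kappa$-edge term, let $\eta\prec\eta^*$ be nonabelian, and let $\alpha\vee\eta=\eta^*$. There are integers $c_i$ and unary polynomial operations $g_i$ that collapse $\eta\prec\eta^*$, such that
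\begin{equation}\label{mean}
\sum_i c_i\langle g_i(s)\rangle=\langle s\rangle\qquad\text{for all }s\in T.
\end{equation}
\end{lem}

\begin{proof}
In this proof, \emph{collapsing} refers to $\eta\prec\eta^*$. Constants are collapsing. Composing a collapsing operation on either side with a unary polynomial operation keeps it collapsing. We obtain \eqref{mean} on every nonempty $X\subseteq T$, by induction on $|X|$. Note that \eqref{mean} at a single point forces $\sum_ic_i=1$.

Let $X=\{s,t\}$. Let $\gamma$ be the equivalence relation generated by $\alpha$ and the pairs $(g(s),g(t))$ with $g$ collapsing. It is closed under unary polynomial operations, so it is a congruence.

Suppose $(s,t)\notin\gamma$. Choose $\gamma\prec\delta\le\gamma\vee\operatorname{Cg}(s,t)$ and a retraction $e$ onto a minimal set for $\gamma\prec\delta$. Then $e$ is collapsing. In the abelian case this is (M5). In the nonabelian case the image of $e$ consists of two elements that are not $\gamma$-related, so $e$ is constant on $\alpha$-classes and $e(\alpha\vee\eta)\subseteq\eta$. Hence $(ef(s),ef(t))\in\gamma$ for every unary polynomial operation $f$. It follows that $e(\delta)\subseteq\gamma$, a contradiction.

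Thus $(s,t)\in\gamma$, and a chain from $s$ to $t$ gives
\[
\langle t\rangle-\langle s\rangle=\sum_i\pm\bigl(\langle g_i(t)\rangle-\langle g_i(s)\rangle\bigr)
\]
with each $g_i$ collapsing. Reading elements as constant operations, the formal combination $s+\sum_i\pm(g_i-g_i(s))$ satisfies \eqref{mean} at $s$ and at $t$.

Now let $|X|\ge3$, and take $w$ and $b$ from Lemma~\ref{param}. Put $w_j(s;x,y,z)=w(s;z,\dots,z,y,x,\dots,x)$, with $y$ in position $j$. Form the formal combination
\[
M(s;x,y,z)=b(s,x)+\sum_{j=1}^{\kappa}\bigl(w_j(s;x,y,z)-w_j(s;x,x,z)\bigr).
\]
If $x=y$ or $x=z$, each difference is zero. If $y=z$, the sum telescopes to $b(s,z)-b(s,x)$. So $M(s;x,y,z)=s$ whenever two of $x,y,z$ equal $s$.

Take distinct $s_1,s_2,s_3\in X$, and combinations $E_i$ that satisfy \eqref{mean} on $X\setminus\{s_i\}$. Expand $M(s;E_1(s),E_2(s),E_3(s))$ multilinearly in $E_1,E_2,E_3$. Since $w$ is admissible, the result is a combination of collapsing operations of $s$. At each $s\in X$, two of the $E_i$ give $\langle s\rangle$, and the coefficients of the third sum to $1$. All operations respect $\alpha$, so the result gives $\langle s\rangle$.
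\end{proof}

\subsection{Homomorphisms have bounded degree}

\begin{lem}[Degree of a homomorphism]\label{deg}
Let $p>0$, let $R\le P$ be nonempty, and let $Z\in\HS(\A)$. Every homomorphism $\varphi\colon R\to Z$ extends to a map $P\to Z$ of bounded degree.
\end{lem}

\begin{proof}
We use induction on $|Z|$, and may assume that $\varphi$ is onto and $|Z|>1$. Take a minimal congruence $\mu$ of $Z$. Let $\gamma\prec\delta$ be the kernel of $\varphi$ and the preimage of $\mu$. Let $e$ be a retraction of $R$ onto a minimal set $U$ for this quotient.

Polynomial operations of $R$ act on $Z$. Two distinct $\mu$-related elements generate $\mu$, so they are separated by $ef$ for some unary polynomial operation $f$. Hence $\varphi(x)$ is determined by $\varphi(x)/\mu$ and at most $q^2$ values $\varphi(ef(x))$. The first has bounded degree by induction, and $ef$ acts coordinatewise. So it suffices to extend $\varphi|_U$. In the nonabelian case $|U|=2$, and $\varphi|_U$ is a function of one coordinate.

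In the abelian case the $\mu$-classes are affine sections of $\A$, so the prime in (M4) is $p$. Fix $o\in U$ and a Mal'tsev operation $m$ of $R|_U$. By (M4) and $m(y,o,o)=y$, each map $y\mapsto m(y,o,u)$ adds to every component a function of the earlier ones. These maps therefore generate a $p$-group $H$ of permutations of $U$. It is transitive, since $m(o,o,u)=u$. It acts on each $\pr_vU$ and on $\varphi(U)$ through groups of order at most $q!$.

Let $H_v$ be the group induced on $\pr_vU$. Choose a chain
\[
H_v=H_{v,0}\trianglerighteq H_{v,1}\trianglerighteq\dots\trianglerighteq H_{v,q}=\operatorname{Stab}(o_v)
\]
with indices $1$ or $p$. Let $H^l$ consist of the elements of $H$ that act within $H_{v,l}$ for every $v$. There is a homomorphism $\chi\colon H^{l-1}\to\F_p^V$ with kernel $H^l$. If $g\in H^{l-1}$ and $y=g(o)$, then $\chi(g)_v$ is a function $c_v(y_v)$ of $y_v$ alone.

Choose $g_1,\dots,g_r\in H^{l-1}$ whose images form a reduced echelon basis of the image of $\chi$, with pivots $v_1,\dots,v_r$. Put
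\[
u_l(y)=g_1^{c_{v_1}(y_{v_1})}\cdots g_r^{c_{v_r}(y_{v_r})},
\]
with exponents in $\{0,\dots,p-1\}$. If $y\in H^{l-1}(o)$, then $u_l(y)^{-1}y\in H^l(o)$. Starting from $y^0\in U$, define $y^l=u_l(y^{l-1})^{-1}y^{l-1}$. Then $y^q=o$, so
\[
\varphi(y^0)=u_1(y^0)\cdots u_q(y^{q-1})\,\varphi(o).
\]

It remains to bound the degree. Extend the functions $c_v$ and the actions arbitrarily to $D_v$. Let $H'$ be one of the induced groups of order at most $q!$. The image of $u_l(y)$ in $H'$ is a product $\prod_jh_j$ whose factors each depend on one variable. Expand it as $\prod_j(1+(h_j-1))$ in the group algebra $\F_p[H']$. The $|H'|$th power of the augmentation ideal is zero. Hence the indicator of each value of the product has degree less than $|H'|$. Composing $q$ such steps gives bounded degree.
\end{proof}

\section{Elimination of domains}\label{elim}

We prove that the solution set of every system is derivable. If some member of $\Rs$ is empty this is trivial, so we assume that none is.

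\subsection{Near-unanimity instances}

We use two known results. If a finite template has a near-unanimity polymorphism, then a linear Datalog program recognizes its unsatisfiable instances \cite{BKW,Dal}. If the template is also a core with Hagemann--Mitschke polymorphisms, the program can be taken symmetric \cite{Kaz}.

\begin{lem}\label{nu}
Consider an unsatisfiable instance with $n$ variables, domains of size at most $q$ and constraints of arity at most $\kappa$. Suppose each domain carries a $\kappa$-ary near-unanimity operation, and these operations jointly preserve the constraints. Then the instance has a certificate of degree $O(\log n)$. If the same holds for a sequence of $h$ Hagemann--Mitschke operations as well, the degree is $O(1)$. The constants depend only on $q$, $\kappa$ and $h$.
\end{lem}

\begin{proof}
There are finitely many possible domains with such operations. Take their product, with all its invariant relations of arity at most $\kappa$, as a single template. It contains all singletons, so it is a core. Read each variable through the projection to its own domain. Certificates then pull back along coordinatewise sections, so it suffices to treat this template.

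The Datalog program derives its goal through a chain of $m\le n^{O(1)}$ ground atoms. Interpret each auxiliary predicate by the relation that the program computes on the template itself. Let $\phi_i$ be the indicator that an assignment satisfies the $i$th atom, and put $\phi_0=1$. Each $\phi_i$ depends on boundedly many variables, and $\phi_m=0$.

On assignments that satisfy the boundedly many constraints used in step $i$, we have $\phi_{i-1}\le\phi_i$. Equality holds if the program is symmetric. So $\phi_{i-1}(1-\phi_i)$, and in the symmetric case $\phi_{i-1}-\phi_i$, lies in $\sum_CI_{O(1)}(C)$. The differences sum to $1$, which settles the symmetric case. In general, bisect the chain recursively, as in \cite{BP}, using
\[
\phi_i(1-\phi_l)=(1-\phi_l)\cdot\phi_i(1-\phi_j)+\phi_i\cdot\phi_j(1-\phi_l).\qedhere
\]
\end{proof}

\subsection{The induction hypothesis}

We use induction on a class $\K\subseteq\HS(\A)$ that is closed under sections and contains all the domains. If $\K$ has only one-element algebras, there is nothing to prove. Otherwise let $\D$ be a largest member of $\K$, and let $\K'$ be $\K$ without the copies of $\D$. We assume that solution sets of systems over $\K'$ are derivable. Variables with domain $\D$ are called \emph{$\D$-variables}.

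Let $\mu$ be the intersection of the nonzero congruences of $\D$. It is the monolith if $\D$ is subdirectly irreducible, and zero otherwise.

\begin{notation}
For a set $W$ of $\D$-variables, write $x\equiv_Wy$ if $x_v\mathrel\mu y_v$ for $v\in W$ and $x_v=y_v$ for all other $v$. Let $R^W$ be the closure of $R$ under $\equiv_W$. A $\D$-variable $v$ is \emph{full} in $R$ if $\pr_vR=D$. In that case $\mu_v$ denotes the preimage of $\mu$ in $R$. A subuniverse $R$ is \emph{small} if $R^W=R$ for the set $W$ of its full variables.
\end{notation}

\begin{lem}[Small relations]\label{small}
If all members of $\Rs$ are small, then $S$ is derivable.
\end{lem}

\begin{proof}
Put $B_v=\bigcap_{R\in\Rs}\pr_vR$ and $B=\prod_vB_v$. For $a\notin B_v$, the function $[x_v=a]$ vanishes on some member of $\Rs$. If some $B_v$ is empty, summing over $a$ derives $1$. Otherwise choose the base values in the sets $B_v$. Every monomial of a function that vanishes on $B$ then has such a factor. So $B$ is derivable.

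Define a new product $P'$. It has a coordinate with domain $C/\theta$ for each triple $(v,C,\theta)$ such that $B_v\le C\le\D_v$ and $C/\theta\in\K'$. Let $h\colon P\to P'$ have the value $x_v/\theta$ at this coordinate if $x_v\in C$, and a fixed value otherwise. On $B$ the map $h$ is a homomorphism.

For $R\in\Rs$, let $R'\le P'$ consist of the tuples that agree with some member of $h(R)$ on all coordinates $(v,\pr_vR,\theta)$. Then $h(R)\subseteq R'$. Since $R$ is small, $B\cap h^{-1}(R')=B\cap R$. So $S$ is a union of fibres of $h|_B$, and the system over $\K'$ formed by $h(B)$ and the sets $R'$ has solution set $h(S)$. Apply the induction hypothesis to this system and substitute $h(x)$. This shows that $f'\circ h$ is derivable for every $f'$ of bounded degree that vanishes on $h(S)$.

Now let $f\in I_k(S)$. At each $v$, list every fibre of $h$ on $B_v$ by indices $1,\dots,q$, allowing repetitions. This gives a map $\sigma(y,i)$ of bounded degree such that $\sigma(y,i)\in B$ and $h(\sigma(y,i))=y$ for $y\in h(B)$. It also gives a coordinatewise map $i(x)$ with $\sigma(h(x),i(x))=x$ on $B$.

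The function $f(\sigma(y,i))$ vanishes for all $y\in h(S)$ and all $i$. Expand it in monomials in $i$, as $\sum_mm(i)f_m(y)$. Each $f_m$ has bounded degree and vanishes on $h(S)$. So $\sum_mm(i(x))f_m(h(x))$ is derivable. It differs from $f$ by a function of bounded degree that vanishes on $B$.
\end{proof}

If $\mu=0$, every subuniverse is small and the induction step is complete. Two cases remain.

\subsection{Elimination of an abelian monolith}

Suppose $\mu$ is an abelian monolith, with centralizer $\nu$. Its classes are affine sections of $\A$. Hence $p>0$, and the spaces $G_\xi$ of (C3) are over $\F_p$.

\begin{lem}[Fibres of one relation]\label{fibre}
Let $R\le P$ be nonempty, and let all variables of $W$ be full in $R$.
\begin{enumerate}
\item[(a)] There is $Y\subseteq W$ such that each $x\in R^W$ has exactly one $\rho(x)\in R$ with $\rho(x)\equiv_Wx$ and $\rho(x)_Y=x_Y$. The map $\rho$ is a homomorphism, and it extends to a map $P\to P$ of bounded degree.
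\item[(b)] $W$ can be partitioned into classes so that, for $r\in R$, the values $r_v/\nu$ within a class determine one another. Moreover,
\[
L(r):=\{(s_v^\flat-r_v^\flat)_{v\in W}: s\in R,\ s\equiv_Wr\}
\]
is a direct sum of subspaces $L_c(r)$, one supported on each class $c$. The subspace $L_c(r)$ depends only on $(r_v/\nu)_{v\in c}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\theta$ be the restriction of $\equiv_W$ to $R$. Choose $Y\subseteq W$ minimal with $\theta\wedge\bigwedge_{y\in Y}\eta_y=0$. For $y\in Y$ put $\alpha_y=\theta\wedge\bigwedge_{v\in Y\setminus\{y\}}\eta_v$. The image of $\alpha_y$ at $y$ is a reflexive compatible relation inside $\mu$, different from equality. Since $d$ is a Mal'tsev operation on $\mu$-classes, this image is a congruence, and so it equals $\mu$.

Given $r\in R$ and $a\mathrel\mu r_y$, take $(s,s')\in\alpha_y$ with $s_y=a$ and $s'_y=r_y$. Then $d(s,s',r)$ is $\alpha_y$-related to $r$ and has the value $a$ at $y$. So the coordinates in $Y$ can be changed independently within their $\mu$-classes, and $\rho(x)$ exists. It is unique by the choice of $Y$. The graph of $\rho$ is a subuniverse, so $\rho$ is a homomorphism. Apply Lemma~\ref{deg} to each of its coordinates.

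(b) Put $v$ and $v'$ in one class if $\nu$ has the same preimage in $R$ under both projections. For $v$, this preimage is the centralizer of $\eta_v\prec\mu_v$.

We have $\alpha_y\wedge\eta_y=0$ and $\alpha_y\vee\eta_y=\mu_y$, so $\alpha_y$ is an atom by modularity. If $v\in W$ and $\alpha_y\not\le\eta_v$, then $0\prec\alpha_y$ is perspective to $\eta_v\prec\mu_v$. By (C1), $v$ is then in the class of $y$.

The set $L(r)$ is a subspace, because $R$ is closed under $d$. By (a), it is spanned by the differences between $r$ and tuples $\alpha_y$-related to $r$, for $y\in Y$. Each such difference is supported on one class. This gives the direct sum. Finally, suppose $r,r'\in R$ agree modulo $\nu$ on $c$. By (C3), the map $s\mapsto d(s,r,r')$ shows that $L_c(r)\subseteq L_c(r')$. Equality follows by symmetry.
\end{proof}

\begin{lem}[Abelian step]\label{ab}
The solution set of every system over $\K$ is derivable.
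\end{lem}

\begin{proof}
Let $B=\prod_v\bigcap_{R\in\Rs}\pr_vR$. This set is small, and it is derivable as in Lemma~\ref{small}. We may assume it is nonempty. Let $W$ be the set of its full variables, and put
\[
S_0=B\cap\bigcap_{R\in\Rs}R^W.
\]
We derive $S_0$, then $S^W$, and then $S$.

\medskip\noindent\emph{Step 1: deriving $S_0$.}
Fix $R\in\Rs$, and let $U$ be the set of its full variables outside $W$. The set $R^{W\cup U}$ is small and contains $R$. So $Q=B\cap R^{W\cup U}$ is derivable by Lemma~\ref{small}.

Apply Lemma~\ref{fibre}(a) to $R^W$ and $U$. For $v\in U$, put $Q_v=\{x\in Q:x_v=\rho(x)_v\}$. The function $[x_v\ne\rho(x)_v]$ has bounded degree and vanishes on $R$. So $Q_v$ is derivable by (D2). It is a subuniverse of $B$, and it is closed under $\equiv_W$ by the uniqueness of $\rho(x)$. Hence it is small. The sets $Q$ and $Q_v$ intersect in $B\cap R^W$. Lemma~\ref{small}, applied to these sets for all $R$, derives $S_0$. We may assume $S_0\neq\emptyset$.

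\medskip\noindent\emph{Step 2: the linear system.}
Now apply Lemma~\ref{fibre} to each $R\in\Rs$ and the set $W$. Define $\sigma_R(x)$ by replacing each $x_v$, $v\in W$, by a fixed representative of its $\mu$-class and then applying $\rho$. The map $\sigma_R$ has bounded degree and is constant on $\equiv_W$-classes. For $x\in S_0$ we have $x\equiv_W\sigma_R(x)\in R$.

The \emph{components} are the classes of the join of the partitions from Lemma~\ref{fibre}(b). The \emph{state} of $x\in S_0$ on a component $c$ is $\xi=(x_v/\nu)_{v\in c}$. Any one variable of $c$ determines the state, so $c$ has at most $q$ states.

Fix $c$ and a state $\xi$, and let $G=\prod_{v\in c}G_{\xi_v}$. Let $L_R\le G$ be the sum of the subspaces from Lemma~\ref{fibre}(b) for the classes of $R$ inside $c$. Let
\[
M\colon G\to\prod_{R\in\Rs}G/L_R
\]
be the diagonal map, and put $\beta(x)=(\sigma_R(x)^\flat_c+L_R)_{R\in\Rs}$. A tuple $x\in S_0$ lies in $S$ exactly when
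\begin{equation}\label{sys}
Mx_c^\flat=\beta(x)
\end{equation}
holds for every component $c$, with $\xi$ the state of $x$ on $c$.

A \emph{basic function} is a function
\[
[\text{the state on $c$ is }\xi]\cdot\psi\bigl(Mx_c^\flat-\beta(x)\bigr),
\]
where $\psi$ is a linear functional. To extend it from $S_0$ to $P$, read the state at one variable, and interpret $a^\flat$ as zero when $a$ is in the wrong $\nu$-class. The extension has bounded degree.

Basic functions are derivable. Split $\psi$ into one summand for each $R$ and each class of $R$ inside $c$. In each summand, read the state at a variable of that class. The summand then vanishes on $R$. The sum has changed by a function of bounded degree that vanishes on $S_0$, and this is derivable by Step~1.

\medskip\noindent\emph{Step 3: deriving $S^W$.}
Let $\omega_c(x)$ be the class of $\beta(x)$ in the cokernel of $M$, taken in the state of $x$. By \eqref{sys},
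\[
S^W=\{x\in S_0:\omega_c(x)=0\text{ for all }c\}.
\]
This involves unboundedly many equations. We group them into subuniverses that each need only boundedly many.

Fix $c$, a term $t$ and tuples $x^1,\dots,x^r\in S_0$. The maps $t_j$ of \eqref{linear} act coordinatewise on the spaces $G$, and they depend only on $t$ and the states. Since $t$ preserves $R$, each $t_j$ sends the space $L_R$ of its source state into that of its target state. So it induces a map between the cokernels.

The tuple $t(\sigma_R(x^1),\dots,\sigma_R(x^r))$ lies in $R$ and is $\equiv_W$-related to $t(x^1,\dots,x^r)$. For this tuple, the vector $t_0$ in \eqref{linear} does not depend on $R$, so it contributes an element of the image of $M$. Therefore
\begin{equation}\label{obs}
\omega_c(t(x^1,\dots,x^r))=\sum_jt_j\,\omega_c(x^j).
\end{equation}

Let $\mathcal T(\xi',\xi)$ be the set of all the maps $t_j$ with source state $\xi'$ and target state $\xi$. These maps include the identities and are closed under composition. Two variables that have the same $\nu$-class in every state receive the same linear map. There are at most $q^q$ kinds of variables in this sense, so $\mathcal T(\xi',\xi)$ has bounded size.

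For a state $\xi$ and a linear functional $\psi$ on its cokernel, put
\[
Q_{c,\xi,\psi}=\{x\in S_0:\psi(\tau\,\omega_c(x))=0\text{ for all }\tau\in\mathcal T(\text{state of }x,\xi)\}.
\]
By \eqref{obs} this is a subuniverse. It lies in $B$ and is closed under $\equiv_W$, so it is small. It is cut out of $S_0$ by boundedly many basic functions, so it is derivable by (D2). The intersection of $S_0$ with all these sets is $S^W$, and Lemma~\ref{small} derives it.

\medskip\noindent\emph{Step 4: deriving $S$.}
For each component and state, choose a linear map $N$ with $MNM=M$. For $x\in S_0$, define $\pi(x)\equiv_Wx$ by
\[
\pi(x)_c^\flat=x_c^\flat-N\bigl(Mx_c^\flat-\beta(x)\bigr).
\]
Each $\pi(x)_v$ is a function of $x_v$ and boundedly many basic functions, and it equals $x_v$ when they vanish. Extend $\pi$ to $P$ with this property. Then $\pi$ has bounded degree. If $x\in S^W$, then $\beta(x)$ lies in the image of $M$, and so $\pi(x)\in S$.

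Let $f\in I_k(S)$. Then $f\circ\pi$ vanishes on $S^W$ and is derivable by Step~3. Write $f=\sum_if_i$, where each $f_i$ depends on at most $k$ variables. Each $f_i-f_i\circ\pi$ vanishes on the common zero set of boundedly many basic functions, so it is derivable by (D2). Hence $f$ is derivable.
\end{proof}

\subsection{Elimination of a nonabelian monolith}

Suppose now that $\mu$ is a nonabelian monolith.

\begin{lem}[Gluing]\label{glue}
Let $\mathcal J$ be a system with solution set $T\ne\emptyset$, and let all variables of $W$ be full in $T$. Take $w$ and $b$ for $T$ from Lemma~\ref{param}. Suppose $x\in\prod_v\pr_vT$ lies in $R^W$ for every $R\in\mathcal J$.
\begin{enumerate}
\item[(a)] The operation $w(x;\cdot)$ preserves every $R\in\mathcal J$.
\item[(b)] If $x_L\in\pr_LT$ whenever $|L|<\kappa$, then $x\in T$. If $x_L\in\pr_L(T^W)$ whenever $|L|<\kappa$, then $x\in T^W$.
\end{enumerate}
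\end{lem}

\begin{proof}
(a) Choose $r\in R$ with $r\equiv_Wx$. For $v\in W$, the quotient $\eta_v\prec\mu_v$ of $T$ is nonabelian. Since $w$ is admissible, $w(x;\cdot)=w(r;\cdot)$. This is a polynomial operation of $R$.

(b) By induction on $|L|$ we find $t^L\in T$ that agrees with $x$ on $L$. For $|L|\ge\kappa$, take distinct $v_1,\dots,v_\kappa\in L$ and put
\[
t^L=w(x;t^{L\setminus\{v_1\}},\dots,t^{L\setminus\{v_\kappa\}}).
\]
This tuple lies in $T$ by (a). It agrees with $x$ on $L$, because \eqref{wid} holds in each $\pr_vT$. The same argument with agreement modulo $\equiv_W$ proves the second claim.
\end{proof}

Call a constraint \emph{local} if it depends on at most $\kappa$ variables.

\begin{lem}[Projections of a subdirect system]\label{proj}
Let $\mathcal J$ consist of local constraints on a set $W$ of $\D$-variables, and suppose its solution set $T$ is subdirect in $\D^W$. For every bounded $L\subseteq W$, the set $\{x:x_L\in\pr_LT\}$ is derivable from $\mathcal J$.
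\end{lem}

\begin{proof}
It suffices to derive $[x_L=a]$ for each $a\notin\pr_LT$. The set $T_0=\bigcap_{R\in\mathcal J}R^W$ is derivable by Lemma~\ref{small}. If $a\notin\pr_LT_0$, we are done.

Otherwise fix $z\in T_0$ with $z_L=a$, and apply Lemma~\ref{glue}(a) to $z$. The map $b(z,\cdot)$ preserves the constraints, fixes $a$ on $L$, and retracts $D^W$ onto a product $\prod_vU_v$. Restrict $\mathcal J$ to this product, and add the constraints $x_v=a_v$ for $v\in L$. The resulting instance is unsatisfiable.

This instance is preserved by the near-unanimity operation $w(z;\cdot)$. If $\A$ has Hagemann--Mitschke terms $m_i$, it is also preserved by the operations $b(z,m_i(\cdot,\cdot,\cdot))$, which satisfy the same identities on the sets $U_v$. Lemma~\ref{nu} gives a certificate of degree $O(\lambda(n))$.

Substitute $b(z,x)$ into this certificate and multiply by $[x_L=a]$. The terms of the added constraints disappear. Each remaining term vanishes on some local constraint $R$, so it is a multiple of $[x\notin R]\in I_\kappa(R)$. This gives an expression \eqref{der} for $[x_L=a]$.
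\end{proof}

Restricting one domain can force others to shrink, and this can continue for about $n$ rounds. The next proof avoids that. When a variable loses a value, we record the loss and project the variable out, without propagating the restriction.

\begin{lem}[Elimination modulo $\mu$]\label{modmu}
Let $\Rs$ be a system over $\K$, and let $W_0$ be the set of variables that are full in all its members. Then $S^{W_0}$ is derivable.
\end{lem}

\begin{proof}
Apply Lemma~\ref{glue}(b) to a single $R\in\Rs$ and the set of its full variables. It shows that $R$ is the intersection of one small subuniverse and some local ones, all containing $R$. So we may assume that each member of $\Rs$ is local, or is small and closed under $\equiv_{W_0}$. For each $\D$-variable $v\notin W_0$, we already have a derivable constraint $x_v\in B_v$ with $B_v$ a proper subuniverse.

\medskip\noindent\emph{Step 1: choosing the variables to eliminate.}
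Start with $W=W_0$ and process the local constraints one at a time. We maintain the following invariant: the projections to $W$ of the processed constraints have a subdirect solution set $T\le\D^W$.

Suppose that adding the next constraint $C$ would leave some $v\in W$ with a proper projection $B_v$. Let $L$ consist of $v$ and the variables of $C$ in $W$. Then $x_v\in B_v$ follows from $x\in C$ and $x_L\in\pr_LT$. So it is derivable by Lemma~\ref{proj} and (D2). Remove $v$ from $W$, which preserves the invariant, and try $C$ again.

Each of these derivations starts from the local constraints, and none uses another. So they have a common bound. At the end, every $\D$-variable outside $W$ has a derivable proper restriction $B_v$. Let $B\le P$ be the product that they define. It is derivable by Lemma~\ref{small}.

\medskip\noindent\emph{Step 2: the new constraints.}
Give every local constraint private copies of its variables outside $W$. Call the resulting system $\mathcal J^*$ and its solution set $T^*$. Then $\pr_WT^*=T$. Each $x\in P$ induces an assignment $x^*$ of $\mathcal J^*$.

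For a set $L$ of fewer than $\kappa$ variables of $\mathcal J^*$, put $Q_L=\{x:x^*_L\in\pr_LT^*\}$. Consider the constraints that own a copy in $L$. Let $L'$ consist of their variables in $W$, together with $L\cap W$. If $x$ satisfies these constraints and $x_{L'}\in\pr_{L'}T$, then $x\in Q_L$. So $Q_L$ is derivable by Lemma~\ref{proj} and (D2).

Let $Q$ range over the local constraints and the sets $Q_L$. Each $Q^W$ depends on boundedly many variables. So $B\cap Q^W$ is derivable by (D2), and it is small. Let $S_1$ be the intersection of $B$, these sets, and the remaining small members of $\Rs$. It is derivable by Lemma~\ref{small}.

Let $x\in S_1$. Lemma~\ref{glue}(b) applies to $\mathcal J^*$ and $x^*$, and gives a member of $T^*$ that is $\equiv_W$-related to $x^*$. This member equals $y^*$ for some $y\equiv_Wx$. The tuple $y$ satisfies the local constraints. It also satisfies the remaining ones, since they are closed under $\equiv_W$. Thus $S_1\subseteq S^W\subseteq S^{W_0}$.
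\end{proof}

\begin{lem}[Nonabelian step]\label{nonab}
The solution set of every system over $\K$ is derivable.
\end{lem}

\begin{proof}
If $S=\emptyset$, this is Lemma~\ref{modmu}. By (D3), that case also derives $[x_v=a]$ whenever $a\notin\pr_vS$. So we may assume $S\ne\emptyset$ and add all the constraints $x_v\in\pr_vS$ to $\Rs$. Let $W$ be the set of variables full in $S$.

The \emph{type} of a function on $P$ is the set of those $v\in W$ for which changing $x_v$ within its $\mu$-class can change the value. Suppose $f\in I_k(S)$ has type $Y$ with $|Y|\le k$. Add constraints $x_Y=a$. Then Lemma~\ref{modmu} derives $f$, because the variables of $Y$ are no longer full in all members. Applying (D3) and summing over $a$ derives $f$ from $\Rs$. It therefore suffices to write every $f\in I_k(S)$ as a sum of members of $I_k(S)$ whose types have at most $k$ elements.

Write $f=\sum_if_i$, where each $f_i$ depends on at most $k$ variables. Suppose $v\in W$ and $\eta_u\le\eta_v$ in $S$. Since $\D$ is largest, $u\in W$ and $\eta_u=\eta_v$. So $x_u$ and $x_v$ determine each other on $S$. Keep one variable from each such class, and rewrite each $f_i$ in the kept variables. We also allow the differences created in this way as summands. They vanish on $S$ and depend on at most $2k$ variables, so they are derivable by the previous paragraph with $2k$ in place of $k$.

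For a kept $v\in W$, put
\[
\alpha_v=\mu_v\wedge\bigwedge\{\eta_u:\eta_u\ne\eta_v\}.
\]
If $\theta,\theta'\not\le\eta_v$, then $\theta\vee\eta_v$ and $\theta'\vee\eta_v$ contain $\mu_v$. By (C1),
\[
(\theta\wedge\theta')\vee\eta_v\ \ge\ [\theta,\theta']\vee\eta_v\ \ge\ [\mu_v,\mu_v]\vee\eta_v=\mu_v .
\]
Applying this repeatedly gives $\alpha_v\vee\eta_v=\mu_v$. Take $c_j$ and $g_j$ from Lemma~\ref{avg} for $\eta_v\prec\mu_v$ and $\alpha_v$. Define an operator on functions by
\[
E_vh=\sum_jc_j\,(h\circ g_j).
\]
Each $g_j$ acts coordinatewise, preserves $S$ and $\mu$, and is constant on $\mu$-classes at $v$. Hence $E_v$ introduces no new variables, preserves vanishing on $S$, and turns a type $Y$ into a subset of $Y\setminus\{v\}$. Moreover, suppose $h$ uses no discarded variable and $v$ is not in its type. Then $h$ is constant on $\alpha_v$-classes, so $h-E_vh$ vanishes on $S$ by \eqref{mean}.

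Let $Y$ be a type of largest size among the $f_i$. If $Y=\emptyset$, we are done. Otherwise let $f_Y$ be the sum of the $f_i$ of type $Y$, and put $\Theta=\prod_{v\in Y}(1-E_v)$, in any order. Every other $f_i$ has some $v\in Y$ outside its type, so $\Theta f_i$ vanishes on $S$. So does $\Theta f$. Therefore $\Theta f_Y\in I_k(S)$, and its type is contained in $Y$.

Expanding $\Theta$ shows that $f_Y-\Theta f_Y$ is a sum of functions of at most $k$ variables whose types are proper subsets of $Y$. So $f-\Theta f_Y$ lies in $I_k(S)$ and has an expression with fewer types of size $|Y|$ and no larger ones. Repeating this gives the required sum. Only additions occur in it, so the number of repetitions does not affect the bound.
\end{proof}

\subsection{Few Subpowers Upper Bound}

The class $\HS(\A)$ has finitely many isomorphism types. So Lemmas~\ref{small}, \ref{ab} and~\ref{nonab} complete the induction and prove the following.

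\begin{thm}[Effective Nullstellensatz for subpowers]\label{upper}
Let $\A$ be a finite idempotent algebra with few subpowers that matches the field $F$. For every $k$ there is $K$ with the following property. For all $n$ and $m$, all $R_1,\dots,R_m\le\A^n$, and every $f\in I_k(R_1\cap\dots\cap R_m)$, we have
\[
f=f_1+\dots+f_m,
\]
where $f_i$ vanishes on $R_i$ and has degree at most $K\log(n+2)$. If $\A$ has Hagemann--Mitschke terms, in particular if it is Mal'tsev, the degrees are at most $K$.
\end{thm}

For an unsatisfiable instance, take $k=0$ and $f=1$ to obtain a certificate.

\section{Lower bounds and the classification}\label{lower}

\subsection{Lower bounds}

The arguments here adapt \cite{AO,BGIP}, and they do not need few subpowers.

\begin{lem}\label{lb}
Let $\mathcal A$ be a finite core, and let $\A$ be its algebra of idempotent polymorphisms.
\begin{enumerate}
\item[(a)] If $\A$ has no Hagemann--Mitschke terms, then $\NS_F(\mathcal A,n)=\Omega(\log n)$.
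\item[(b)] If $\A$ does not match $F$, then $\NS_F(\mathcal A,n)=\Omega(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
We first find hard instances over a section $\mathbb B$ of $\A$, and then transfer them to $\mathcal A$.

(a) An idempotent variety without Hagemann--Mitschke terms contains a two-element algebra $\mathbb B$ whose operations preserve $\le$ \cite{VW}. This algebra is a section of $\A$. To see this, let $C\le\A^m$ map onto $\mathbb B$ with $m$ minimal, and suppose $m>1$. The fibres of the first coordinate are subalgebras, and by minimality none of them maps onto $\mathbb B$. So the map factors through the first coordinate, a contradiction.

The instance $1\le x_1\le\dots\le x_N\le0$ needs degree $\Omega(\log N)$ over every field \cite{BP,dRMNR}.

(b) Let $\mathbb B$ be an affine section whose group contains $\mathbb Z_\ell$, for a prime $\ell$ other than the characteristic of $F$. Take an oriented simple cubic graph on $N$ vertices in which every set $X$ of at most $N/2$ vertices has at least $\varepsilon|X|$ boundary edges, with $\varepsilon>0$ fixed. Put a variable on each edge. Let $(\partial x)_u$ be the outflow minus the inflow at the vertex $u$. Impose $(\partial x)_u=c_u$, where $c_u\in\mathbb Z_\ell$ and $\sum_uc_u\ne0$. These constraints are subuniverses of $\mathbb B^3$ and have no common solution.

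For the lower bound, we may restrict the variables to $\mathbb Z_\ell$ and adjoin to $F$ a primitive $\ell$th root of unity $\zeta$. Fix $k<\varepsilon(N/3-1)$. The characters that involve at most $k$ edges form a basis of the functions of degree at most $k$.

Call $y\in\mathbb Z_\ell^N$ \emph{light} if it has at most $N/3$ nonzero entries, and put $\chi_y(x)=\zeta^{y\cdot\partial x}$. Distinct light vectors give distinct characters. Define a linear functional $E$ on the basis by $E(\chi_y)=\zeta^{y\cdot c}$ for light $y$, and $E(\chi)=0$ for all other characters.

If $y$ is light and $\chi_y$ involves at most $k$ edges, then by expansion $y$ has fewer than $N/3-1$ nonzero entries. So $y\pm e_u$ is light for every unit vector $e_u$. It follows that $E$ vanishes on $g\cdot(\chi_{e_u}-\zeta^{c_u})$ whenever $\deg g\le k-3$. Every function of degree at most $k-6$ that vanishes on the constraint at $u$ has this form. Since $E(1)=1$, there is no certificate of degree $k-6$.

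\emph{Transfer.} Write $\mathbb B=C/\theta$ with $C\le\A$, and choose a representative of each $\theta$-class. For each constraint, list the tuples of its preimage over $C$ as the rows of a matrix with $m$ rows. Replace the constraint by a copy of $\mathcal A^m$, identifying the columns of the matrix with the variables of the constraint. The columns are distinct and nonconstant. Identify the diagonals of all these copies with one copy of $\mathcal A$. In case (a), identify the two constants with their representatives in this copy. The new instance has $O(N)$ variables.

A solution would act on the common copy of $\mathcal A$ as an automorphism, which we may take to be the identity. It would then act on each $\mathcal A^m$ as an idempotent polymorphism, and so would solve the original instance modulo $\theta$. Hence the new instance is unsatisfiable.

Conversely, lift an assignment of the original instance to representatives. If a constraint then receives the $j$th row of its matrix, use the $j$th projection on its copy of $\mathcal A^m$. Otherwise give the inner variables of that copy fixed values. This map has degree at most three, and it satisfies the copy of every satisfied constraint. So a certificate of degree $k$ for the new instance pulls back to one of degree at most $3k$.
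\end{proof}

\subsection{The trichotomy}

\begin{thm}[Trichotomy]\label{main}
Let $\mathcal A$ be a finite template with few subpowers, let $\A$ be the algebra of idempotent polymorphisms of its core, and let $F$ be a field. Then
\[
\NS_F(\mathcal A,n)=
\begin{cases}
O(1)&\text{if $\A$ matches $F$ and has Hagemann--Mitschke terms,}\\
\Theta(\log n)&\text{if $\A$ matches $F$ and has no Hagemann--Mitschke terms,}\\
\Theta(n)&\text{if $\A$ does not match $F$.}
\end{cases}
\]
\end{thm}

\begin{proof}
The lower bounds are Lemma~\ref{lb}, and the first two upper bounds follow from Theorem~\ref{upper}. For the third, write $1$ as the sum of the indicators of all assignments. Each has degree at most $n$ and vanishes on some constraint.
\end{proof}

\begin{cor}\label{cons}
Let $\mathcal A$ and $\A$ be as in Theorem~\ref{main}, and let $p$ be a prime. Some fixed level of the $\mathbb Z_p$ hierarchy solves $\CSP(\mathcal A)$ if and only if $\A$ matches $\F_p$ and has Hagemann--Mitschke terms. In that case $\CSP(\mathcal A)$ is in $\mathrm{Mod}_p\mathrm L$, and its unsatisfiable instances have polynomial-size refutations in bounded-depth Frege with counting axioms modulo $p$.
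\end{cor}

\begin{proof}
There is no certificate of degree $k$ exactly when some linear functional on the functions of degree at most $k$ sends $1$ to $1$ and vanishes on every $I_k(C)$. Up to a constant shift of $k$, these conditions are the $k$th level of the hierarchy. They ask for consistent $\F_p$-valued marginals supported on partial solutions. This proves the first claim. For fixed $k$ the linear system can be written in logarithmic space, and its solvability is in $\mathrm{Mod}_p\mathrm L$ \cite{BDHM}. Finally, refutations of constant degree have polynomial size, and bounded-depth Frege with counting axioms modulo $p$ polynomially simulates Nullstellensatz over $\F_p$ \cite{IS}.
\end{proof}

For other work relating Mal'tsev CSPs to logarithmic space with counting, see \cite{DS}.

\begin{ex}
Let $G$ be a finite group, fix $r\ge3$, and let the template consist of all cosets of subgroups of $G^j$ for $j\le r$. It has the Mal'tsev polymorphism $xy^{-1}z$. If $G$ is a $p$-group, then all sections have $p$-power order, and the degree over $\F_p$ is constant. Otherwise the template contains the linear equations over a cyclic subgroup of prime order different from $p$, and the degree is linear.
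\end{ex}

\section{Conclusion}

For finite templates with few subpowers, Nullstellensatz degree has exactly three orders of growth, and two algebraic conditions decide among them. Mal'tsev templates of a single characteristic share with linear equations the existence of a static witness of bounded degree.

The classification remains open beyond few subpowers. By Lemma~\ref{lb}, a matching field and Hagemann--Mitschke terms are necessary for constant degree over every finite template. We do not know whether they are always sufficient. Our proof uses congruence modularity in the abelian step, and the near-unanimity operation of Lemma~\ref{param} in the nonabelian step. It would also be useful to know how the constant $K$ must grow with $|A|$, already for cosets over $p$-groups.

\end{document}
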